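# A Dichotomy for the Anti-Monge–Toeplitz Quadratic Assignment Problem with an Analytic Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Quadratic Assignment Problem with a monotone Anti-Monge matrix and a symmetric Toeplitz matrix whose entries approximate $g(|i-j|/n)$ uniformly. The *profile* $g$ is any non-constant real-analytic function on $[0,1]$, or any continuous function with $g(t)\ne g(1-t)$ for $t\neq\frac12$. (If $g(t)\equiv g(1-t)$, the matrices must be circulants with error $o(1/n)$.)

We prove a dichotomy. If $g$ is benevolent or periodically benevolent, it has approximations of every order for which one permutation is optimal for all monotone Anti-Monge matrices. For every other such $g$, no approximation of large order has this property, and the problem is strongly NP-hard for every polynomial-time computable sequence of approximations with polynomially bounded denominators. For these profiles, this answers two questions of Burkard, Çela, Rote and Woeginger. We also prove their conjecture that the Turbine Problem is strongly NP-hard.

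## 1 Introduction

For real $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$, the *Quadratic Assignment Problem* QAP$(A,B)$ asks for a permutation $\pi$ that minimizes

$$Z(\pi,A,B)=\sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}b_{ij}.$$

**The Anti-Monge–Toeplitz QAP.** Burkard, Çela, Rote and Woeginger [3] considered the case where $A$ is a monotone Anti-Monge matrix and $B$ is a symmetric Toeplitz matrix. They found three classes of matrices $B$ with the *constant permutation property*, which means that one permutation is optimal for all such $A$. Their theorems contain results of Hardy, Littlewood and Pólya [10] and of Supnick [17]. They also proved ordinary NP-hardness for two particular families, and they raised the following questions.

(Q1) Which Toeplitz matrices have the constant permutation property?

(Q2) Is the borderline of this property also the borderline between easy and hard cases?

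(Q3) Is the Turbine Problem, the balancing of given masses on a regular polygon, strongly NP-hard?

**Earlier work.** Later papers found further QAPs with a constant optimal permutation, for Kalmanson matrices [7], Robinson matrices [14], multi-cut matrices [4], and combinations of these [5]. The closest work on the borderline is by Çela, Deineko and Woeginger [4]. For a product matrix and a block matrix they give one condition for polynomial solvability and another for NP-hardness, with a gap between the two. For a product matrix and $b_{ij}=-|i-j|$, a pseudo-polynomial algorithm is known [6]. We know of no earlier result that separates easy from hard cases for a comparably general class of Toeplitz matrices.

**Profiles.** Taken literally, (Q2) has a negative answer, because a few isolated entries can destroy the constant permutation property without making the problem hard (Example 4.2). The substantial question is which *shapes* of Toeplitz matrices are easy. We describe a shape by a function $g$ on $[0,1]$, with $b_{ij}\approx g(|i-j|/n)$. The turbine matrix has the profile $\cos 2\pi t$, and the distances in a linear storage medium have the profile $t$.

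**Results.** Theorem 2.4 answers (Q1) and (Q2), in this asymptotic sense, for all non-constant analytic profiles and for all continuous profiles with $g(t)\ne g(1-t)$ for $t\ne\frac12$. The only profiles whose approximations can have the constant permutation property for large $n$ are the benevolent ones and their periodic versions. All others lead to strongly NP-hard problems, and a three-point inequality tells the two cases apart. Theorem 5.1 answers (Q3).

**Method.** A symmetric Toeplitz matrix is invariant under reversing the order of its indices. We show that monotone Anti-Monge matrices can force a permutation so tightly that essentially only choices between mirror images remain. These choices behave like Ising spins with prescribed signs of interaction. If the signs are balanced in the sense of Harary [9], the profile is benevolent or periodically benevolent. If they are not, the spins encode MAX-CUT, as in a spin glass [2].

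Forcing items into mirror positions already occurs in the turbine reduction of [3]. The sign in question is the one that governs reflection proofs of rearrangement inequalities, see Pruss [16]. The main work is to isolate many mirror pairs in an *arbitrary* approximation of $g$. For this we analyze colour refinement, the standard procedure from graph isomorphism testing.

## 2 The Main Result

A matrix $A$ is *Anti-Monge* if $a_{ij}+a_{rs}\ge a_{is}+a_{rj}$ for $i<r$ and $j<s$. It is *monotone* if its rows and columns are non-decreasing. The symmetric Toeplitz matrix *generated* by $f$ has the entries $b_{ij}=f(|i-j|)$. It is a *circulant* if $f(d)=f(n-d)$ for $0<d<n$.

**Definition 2.1** A *profile* is a continuous function $g\colon[0,1]\to\mathbb R$. It is *circular* if $g(t)=g(1-t)$ for all $t$. It is *admissible* if one of the following holds.

(A1) $g$ is non-constant and real-analytic on the closed interval $[0,1]$.

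(A2) $g(t)\ne g(1-t)$ for all $t\ne\frac12$. ∎

**Definition 2.2** A *discretization* of $g$ is a sequence of symmetric Toeplitz matrices $B_n$ of order $n$, generated by functions $f_n$, such that

$$e_n:=\max_{0\le d<n}|f_n(d)-g(d/n)|\to0 .$$

If $g$ is circular, we also require that $B_n$ is a circulant and that $ne_n\to0$.

The discretization is *effective* if $B_n$ can be computed in time polynomial in $n$, and its entries are rationals with a common denominator that is polynomially bounded in $n$. ∎

The *samples* $f_n(d)=g(d/n)$ form a discretization. So do the samples rounded down to multiples of $n^{-2}$.

**Definition 2.3** A profile $g$ is *benevolent* if it is non-decreasing on $[0,\frac12]$ and $g(t)\le g(1-t)$ for $0\le t\le\frac12$. It is *periodically benevolent* if it is the restriction of an even function that has a period $T<1$ and is non-decreasing on $[0,T/2]$. ∎

For $0\le x,y\le\frac12$ put

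$$K(x,y)=g(x+y)-g(|x-y|).$$

**Theorem 2.4** *Let $g$ be an admissible profile.*

(a) *If $g$ is benevolent or periodically benevolent, then it has a discretization in which every matrix has the constant permutation property, with an explicit permutation. If $g$ is benevolent or circular, the samples are such a discretization.*

(b) *Otherwise, in every discretization of $g$ only finitely many matrices have the constant permutation property. For every effective discretization, the problem* QAP$(A,B_n)$*, whose input is a symmetric monotone Anti-Monge integer matrix $A$ of any order $n$, is strongly NP-hard.*

*Case* (a) *occurs if and only if*

$$K(x,y)\,K(y,z)\,K(z,x)\ge0\qquad\text{for all }x,y,z\in[0,\tfrac12].\tag{1}$$

**Example 2.5** A non-constant polynomial falls under (a) exactly when it is benevolent. The profile $\cos(\cos2\pi t)$, proposed by Klinz (see [3]), falls under (a) with $T=\frac12$.

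For $g(t)=\cos2\pi t$ we have $K(x,y)=-2\sin2\pi x\,\sin2\pi y$, and for $g(t)=-t$ we have $K(x,y)=-2\min\{x,y\}$. Both fall under (b). Hence the pseudo-polynomial algorithm of [6] cannot be extended from product matrices to monotone Anti-Monge matrices unless P = NP. ∎

## 3 Proof of the Main Result

We call the indices of $B$ *sites*. We identify $\pi$ with the *listing* $v_1,\dots,v_n$ of the sites by decreasing value of $\pi$, and we put $S_p=\{v_1,\dots,v_p\}$. For sets of sites, $B(S,S')$ is the sum of the $b_{ij}$ with $i\in S$ and $j\in S'$.

Let $R^{(pq)}$ be the 0-1 matrix whose ones fill the lower right $p\times q$ corner. Then

$$Z(\pi,R^{(pq)},B)=B(S_p,S_q).$$

Let $\pi^*=\langle1,3,5,\dots,6,4,2\rangle$. We use the following results from [3, Lemma 3.4, Theorems 2.5 and 3.1].

**Proposition 3.1** (i) *The non-negative monotone Anti-Monge matrices are the non-negative combinations of the matrices $R^{(pq)}$.*

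(ii) *Let $B$ be generated by $f$, where $f(d)\le f(d+1)$ for $1\le d<\lfloor n/2\rfloor$ and $f(d)\le f(n-d)$ for $1\le d<n/2$. Then $\pi^*$ solves* QAP$(A,B)$ *for every monotone Anti-Monge matrix $A$.*

(iii) *If moreover $f\ge 0$, $f(0)=0$ and $A\ge0$, then $\phi=\psi=\pi^*$ minimizes $\sum a_{\phi(i)\psi(j)}b_{ij}$ over all pairs of permutations.* ∎

We also use a standard consequence of the identity theorem. Suppose that $h$ is analytic on a compact interval and that $h(x+c)=h(x)$ on a subinterval of positive length, with $c\ne0$. Then $h$ extends to an analytic function on $\mathbb R$ with period $|c|$.

### 3.1 The three-point inequality

**Lemma 3.2** *An admissible profile satisfies* (1) *if and only if it is benevolent or periodically benevolent.*

**Proof.** The condition $K\ge0$ says that $g(a)\le g(b)$ whenever $a\le b$ and $a+b\le1$. This is equivalent to benevolence. If $g$ is periodically benevolent, it is a non-increasing function of $\cos(2\pi t/T)$. Then $K(x,y)$ is zero or has the sign of $\sin(2\pi x/T)\sin(2\pi y/T)$. So (1) holds in both cases.

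Conversely, assume (1). Under (A2), the function $K(x,\frac12)=g(\frac12+x)-g(\frac12-x)$ has a constant non-zero sign on $(0,\frac12]$. Taking $z=\frac12$ in (1) gives $K\ge0$.

Now assume (A1), and let $J=(0,\frac12)$. Since $g$ is not constant, $K$ is non-zero on a dense open subset of $J^2$. Multiplying (1) for the triples $(x,x',y)$ and $(x,x',y')$ gives

$$K(x,y)K(x',y)K(x,y')K(x',y')\ge0.\tag{2}$$

This holds first where $K(x,x')\neq0$, and then everywhere by continuity.

Let $N$ be the set of all $x\in J$ with $K(x,\cdot)\equiv0$. We claim that $K\ge0$ on $J_0^2$ for every open interval $J_0\subseteq J\setminus N$.

Fix $y'\in J_0$. For $x\in J_0$ choose $y$ with $K(x,y)\ne0$. Then $K(\cdot,y)$ has constant sign near $x$, so by (2) the function $K(\cdot,y')$ does not take both signs near $x$. On either side of $y'$ this function is analytic, and hence it vanishes identically or has finitely many zeros there. It follows that it does not take both signs on $J_0$.

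By symmetry the same is true in the second variable. If $K(x,y)>0>K(x',y')$ in $J_0^2$, a small perturbation makes $K(x,y')\ne0$, and this contradicts one of the two statements. Thus $K$ does not take both signs on $J_0^2$. Applying (1) to a triple with three non-zero factors proves the claim.

If $N$ is empty, then $K\ge0$ and $g$ is benevolent. Otherwise let $x\in N$, so that $g(x+y)=g(|x-y|)$ for all $y\in J$. The values $y>x$ show that $g$ extends to an analytic function with period $2x<1$. The values $y<x$ show that the extension is symmetric about $x$, and therefore even.

Let $T$ be its least period. Every element of $N$ is half a period, so the claim applies to $J_0=(0,T/2)$. It shows that $g$ is non-decreasing on $[0,T/2]$. ∎

### 3.2 The easy profiles

The next lemma extends the periodic case of [3] to classes of unequal sizes.

**Lemma 3.3** *Let $W$ be a symmetric circulant of order $m$, generated by $w$ with $w(0)\le w(1)\le\dots\le w(\lfloor m/2\rfloor)$. Let the sites be divided into classes $1,\dots,m$, and let $b_{ij}=W_{kl}$ for $i$ in class $k$ and $j$ in class $l$.*

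*Order the classes by decreasing $\pi^*(k)$, and suppose that their sizes are non-increasing in this order. Then listing the classes in this order solves* QAP$(A,B)$ *for every monotone Anti-Monge matrix $A$.*

**Proof.** We may assume $w(0)=0$. For a non-negative vector $u\in\mathbb R^m$, let $u^*$ be its rearrangement that is non-increasing along the order of the classes. Proposition 3.1(iii), applied to a product matrix, gives

$$u^{\top}Wv\ge u^{*\top}Wv^*.$$

Applying this to $v^*$ and all 0-1 vectors $u$ shows that $Wv^*$ is non-decreasing along the order.

Let $S$ and $S'$ be sets of $p$ and $q$ sites. Let $u,v$ count their elements in each class, and let $\hat u,\hat v$ do the same for the sets $S_p,S_q$ of the proposed listing. The vectors $u^*,v^*$ are bounded entrywise by the class sizes. The vectors $\hat u=\hat u^*$ and $\hat v=\hat v^*$ fill the classes greedily. Hence

$$B(S,S')\ge u^{*\top}Wv^*\ge\hat u^{\top}Wv^*\ge\hat u^{\top}W\hat v=B(S_p,S_q).$$

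Adding a constant to $A$ does not affect optimality, so Proposition 3.1(i) finishes the proof. ∎

**Proof of Theorem 2.4(a).** The samples of a benevolent profile satisfy Proposition 3.1(ii).

Let $g$ be periodically benevolent with period $T$, and extend it periodically. Since $g(\frac12+\frac T2)=g(\frac12-\frac T2)$, condition (A2) fails, and $g$ is analytic.

If $g$ is circular, then $1$ is a period, and so $T=1/k$ for an integer $k$. Write $k/n=k'/m$ in lowest terms, and put site $i$ into the class $k'i \bmod m$. The classes have equal sizes, and Lemma 3.3 applies to the samples with $w(l)=g(Tl/m)$.

If $g$ is not circular, put $m=\lceil nT\rceil$ and $f_n(d)=g(Td/m)$. Since $|Td/m-d/n|\le1/m$, this is a discretization. Take the residue classes modulo $m$. They have at most two different sizes, and the larger ones form a cyclic interval. Every initial segment of the order in Lemma 3.3 is an interval, so the lemma applies after a cyclic renumbering of the classes. ∎

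This proof uses only equalities and weak inequalities between the entries. It therefore remains valid when all entries are rounded down to a common grid.

### 3.3 Forcing the order of cells

From now on $B=B_n$ belongs to a discretization of an admissible profile $g$.

If $g$ is not circular, put $V=\{1,\dots,n\}$. If $g$ is circular, put $V=\{1,\dots,n-1\}$. In that case a cyclic shift of the sites does not change the objective function, and we consider only listings with $v_1=n$.

The *mirror image* of $i\in V$ is $\bar\imath=|V|+1-i$. In the circular case the site $n$ is its own mirror image. Mirroring leaves $B$ invariant.

Let $\mathcal P_0$ be the partition $\{V\}$, or $\{\{n\},V\}$ in the circular case. Two sites lie in the same *cell* of $\mathcal P_{k+1}$ if they lie in the same cell of $\mathcal P_k$ and satisfy $B(i,C)=B(j,C)$ for all $C\in\mathcal P_k$. By induction, every cell is closed under mirroring.

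**Lemma 3.4** *For every $k$ there are an order of the cells of $\mathcal P_k$ and a non-negative combination $A_k$ of the matrices $R^{(pq)}$ with the following property. A listing is optimal for* QAP$(A_k,B)$ *if and only if it is $k$-sorted, that is, it lists the cells one after another in this order.*

*If $k$ is fixed and $B$ has polynomially bounded integer entries, then so has $A_k$, and $A_k$ and the order can be computed in polynomial time.*

**Proof.** Take $A_0=0$. Given $A_k$, let $E_1\subset E_2\subset\cdots$ be the unions of the initial cells, and put $F_l(i)=B(i,E_l)$.

We choose integers $\lambda_l\in[0,n^2]$ such that $P=\sum_l\lambda_lF_l$ distinguishes any two sites that are distinguished by some $F_l$. They can be chosen one at a time. Indeed, each pair of sites that is distinguished by the previous partial sum or by $F_l$ excludes at most one value of $\lambda_l$. The cells of $\mathcal P_{k+1}$ are then the level sets of $P$ within the cells of $\mathcal P_k$.

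Put $A'=\sum_{p}\sum_l\lambda_lR^{(p,|E_l|)}$. For a $k$-sorted listing,

$$Z(\pi,A',B)=\sum_{p=1}^n(n+1-p)\,P(v_p).$$

This is minimal exactly when every cell of $\mathcal P_k$ is listed by non-decreasing $P$. So $A_{k+1}=MA_k+A'$ has the required property for large $M$. If $B$ is integral with $|b_{ij}|\le\beta$, then $M=2n^6\beta+1$ suffices. ∎

For a cell $C$ of $\mathcal P_k$, let $E_C$ be the union of the earlier cells and let $p_C=|E_C|+1$. Let $z_C$ be the first site of $C$ in a $k$-sorted listing. The sites $z_C\in C$ can be prescribed independently of each other. For different cells $C$ and $D$,

$$B(S_{p_C},S_{p_D})=B(E_C,E_D)+B(z_C,E_D)+B(z_D,E_C)+b_{z_Cz_D}.\tag{3}$$

Only the last term can change when $z_C$ is replaced by its mirror image.

### 3.4 Isolating mirror pairs

Let $I=[-\frac12,\frac12]$. The *position* of $i\in V$ is

$$x(i)=\frac1n\Big(i-\frac{|V|+1}2\Big)\in I.$$

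Thus $x(\bar\imath)=-x(i)$, and $b_{ij}=g(|x(i)-x(j)|)+o(1)$ uniformly.

For $T>0$, the *orbit* of $x\in I$ is

$$O_T(x)=(\{x,-x\}+T\mathbb Z)\cap I.$$

For $T\ge1$ and interior $x$ it is just $\{x,-x\}$. An *$\varepsilon$-packet* for a finite set $O\subset I$ is a set of sites with a bijection onto $O$, such that the position of each site is within $\varepsilon$ of its image.

**Definition 3.5** The number $T$ is *attainable* if there are an integer $k$ and a countable set $X\subset I$, depending only on $g$ and $T$, with the following property. For every discretization, every $x\in I\setminus X$, every $\varepsilon>0$ and all large $n$, there are at least $\sqrt n$ disjoint $\varepsilon$-packets for $O_T(x)$, each of which is a union of cells of $\mathcal P_k$. ∎

We call the points outside $X$ *generic*. We always include in $X$ the points with $2x\in T\mathbb Z$ or $x\in\pm\frac12+T\mathbb Z$.

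**Proposition 3.6** *There is an attainable $T$ such that $T\ge1$ or the function $g(|t|)$ has period $T$ on $[-1,1]$.*

The proof takes two lemmas. The cells of $\mathcal P_1$ in $V$ are the level sets of a function $\rho_n$, which has a continuous counterpart $\rho$ on $I$:

- If $g$ is not circular, then $\rho_n(i)=B(i,V)$ and $\rho(x)=\int_Ig(|x-y|)\,dy$. Here $\rho'(x)=g(\frac12+x)-g(\frac12-x)$ and $\rho_n(i+1)-\rho_n(i)=f_n(i)-f_n(n-i)$.
- If $g$ is circular, then $\rho_n(i)=nb_{in}=nf_n(i)$ and $\rho(x)=g(\frac12+x)$.

In both cases $\rho$ is even, non-constant and continuously differentiable. Under (A1) it is analytic. By Definition 2.2 we have, uniformly in $i$,

$$\rho_n(i)=n\rho(x(i))+o(n),\qquad\rho_n(i+1)-\rho_n(i)=\rho'(x(i))+o(1).\tag{4}$$

If $\rho$ extends to a periodic analytic function whose least period is smaller than $1$, let $T_0$ be that period. Otherwise put $T_0=1$. Under (A2), $\rho$ is strictly monotone on $[0,\frac12]$, and so $T_0=1$.

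**Lemma 3.7** *$T_0$ is attainable, with $k=1$.*

**Proof.** For $x\in I$ put $O=O_{T_0}(x)$ and $L=\{z\in I:\rho(z)=\rho(x)\}$. Then $O\subseteq L$, and $|\rho'|$ is constant on $O$.

*Step 1. For all but countably many $x$, the set $L$ is finite and consists of interior points with $\rho'\ne0$, and $\rho'(z)/\rho'(x)$ is irrational for every $z\in L\setminus O$.*

Under (A2) we have $L=O$, and the assertion is clear. Under (A1), discard the finitely many critical values of $\rho$ and the value $\rho(\frac12)$. Between consecutive discarded values, the solutions of $\rho(z)=t$ form finitely many analytic branches $z_a(t)$.

If a ratio $z_a'(t)/z_b'(t)$ is not constant, it is rational for only countably many $t$. If it is a constant $\lambda$, then $z_a=\varphi(z_b)$ with $\varphi(z)=\lambda z+c$. By the identity theorem, $\rho\circ\varphi=\rho$ on the interval $I\cap\varphi^{-1}(I)$.

Suppose that $|\lambda|=1$. Then $|c|<1$, and $\rho(z+\lambda c)=\rho(z)$ because $\rho$ is even. Hence $c\in T_0\mathbb Z$, and the two branches lie in the same orbit.

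It remains to exclude $|\lambda|\ne1$. By exchanging the branches we may assume $|\lambda|<1$. Let $z_0$ be the fixed point of $\varphi$. If $\lambda<0$, then $z_0$ lies between $z_a$ and $z_b$, in the interior of $I$.

If $z_0\in I$, then $\varphi$ maps the points of $I$ near $z_0$ into $I$. Iterating $\varphi$ shows that $\rho$ is constant near $z_0$, a contradiction.

If $z_0\notin I$, then $\lambda>0$, and by symmetry we may assume $z_0<-\frac12$. The function $u\mapsto\rho(z_0+e^u)$ has period $|\log\lambda|$, so $\rho$ extends analytically to $(z_0,\infty)$. Being even, it extends analytically to all of $\mathbb R$. The identity $\rho\circ\varphi=\rho$ persists, and iterating $\varphi$ again shows that $\rho$ is constant.

*Step 2. Construction of the packets.*

Fix $x$ as in Step 1 and put $s=|\rho'(x)|$. Consider the window of values $[n\rho(x)-n^{3/4},\,n\rho(x)+n^{3/4}]$. By (4), every site whose value $\rho_n$ lies in the window has its position within $o(1)$ of $L$. The values of the sites near a given $z\in L$ form a monotone sequence with steps $|\rho'(z)|+o(1)$ that crosses the whole window. We call it the *strand* of $z$.

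Choose $\lceil\sqrt n\,\rceil$ disjoint subintervals of the window, each of length $n^{1/4}$. It suffices to show that, for large $n$, each of them contains all values of some $\varepsilon$-packet for $O$ that is a union of level sets of $\rho_n$.

Suppose that this fails for one subinterval for infinitely many $n$. Translate the values so that the midpoint of this subinterval becomes $0$. Along a subsequence, the strand of each $z\in L$ converges on bounded sets to a progression $\alpha_z+|\rho'(z)|\mathbb Z$.

The progressions for $z\in O$ all have step $s$. Choose a number $\beta$ that lies on none of them. Then each interval $(\beta+js,\beta+(j+1)s)$ contains exactly one point from each of these progressions.

By irrationality, a progression for $O$ and a progression for $L\setminus O$ have at most one common point. So for some integer $j$, none of the points just found lies on a progression for $L\setminus O$. For large $n$ in the subsequence, the $|O|$ corresponding sites share their values with no other site. They form the required packet, a contradiction. ∎

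**Lemma 3.8** *Let $T<1$ be an attainable multiple of $T_0$, and suppose that $g(|t|)$ does not have period $T$ on $[-1,1]$. Then $\mu T$ is attainable for some integer $\mu\ge2$.*

**Proof.** Since $T_0<1$, the profile is analytic. For generic $y$ define the even function

$$\Phi_y(x)=\sum_{z\in O_T(y)}g(|x-z|).$$

Let $a$ and $b$ be the smallest and the largest point of $(y+T\mathbb Z)\cap I$. For $x,x+T\in I$ the sums telescope:

$$\Phi_y(x+T)-\Phi_y(x)=g(x+T-a)+g(x+T+b)-g(b-x)-g(-a-x).\tag{5}$$

All four arguments lie in $[0,1]$, so (5) is analytic in $x$. Hence so is $\Phi_y(x+jT)-\Phi_y(x)$ on $[-\frac12,\frac12-jT]$, for every integer $j$ with $0<jT<1$. Call $j$ *blind* if this difference vanishes identically for all generic $y$.

*Claim. Some integer $\mu\ge2$ divides every blind $j$.*

*Case 1: $1/T$ is an integer.* If $g$ were circular, it would have period $T$ and be symmetric about $\frac12$. Its periodic extension would then be even, contrary to the hypothesis. So $g$ is not circular.

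As $y\to(1-T)/2$, both $b$ and $-a$ tend to $(1-T)/2$, and (5) tends to $2\rho'(x+T/2)$. Since $\rho'$ has period $T$, the difference $\Phi_y(x+jT)-\Phi_y(x)$ tends to $2j\rho'(x+T/2)$. This does not vanish identically, so no $j$ is blind.

*Case 2: $1/T$ is not an integer.* Suppose that $j$ is blind. Let $y$ tend to $\frac12$ from below, and let $y'$ tend to $\frac12-T$ from above. In the limit the two orbits differ exactly by the points $\pm\frac12$, so

$$\Phi_y(x)-\Phi_{y'}(x)\to g(\tfrac12+x)+g(\tfrac12-x).$$

This function therefore has period $jT$. The function $g(\frac12+x)-g(\frac12-x)$ is either $\rho'$ or zero, so it has period $T$. Consequently $g$ extends to an analytic function with period $jT$.

Let $\mu$ be the least positive integer for which $\mu T$ is a period of this extension. It divides every blind $j$. Suppose that $\mu=1$. Then (5) equals

$$g(x-y)+g(x+y)-g(y-x)-g(-y-x),$$

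which has period $T$ in $x$. Blindness says that $j$ times this function vanishes on an interval. Letting $y\to0$ shows that the extension of $g$ is even, contrary to the hypothesis. This proves the claim.

For every $j$ that is not blind, fix a generic $y_j$ such that $\Phi_{y_j}(x+jT)-\Phi_{y_j}(x)$ has only finitely many zeros. Add to $X$ all points of $I$ that are congruent to one of these zeros modulo $T$.

Let $x$ be generic in this new sense, and let $Q$ be an $\varepsilon$-packet for $O_T(x)$ that is a union of cells of $\mathcal P_k$. Consider sites $i,i'\in Q$ that belong to points $\pm(x+lT)$ and $\pm(x+l'T)$, where $\mu$ divides $l$ but not $l'$. Then $j=|l-l'|$ is not blind, so $\Phi_{y_j}$ takes different values at the two points.

Let $Q'$ be an $\varepsilon$-packet for $O_T(y_j)$ that is a union of cells of $\mathcal P_k$. For small $\varepsilon$ and large $n$, the numbers $B(i,Q')$ and $B(i',Q')$ are close to these two values, and hence they differ. So $i$ and $i'$ lie in different cells of $\mathcal P_{k+1}$.

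It follows that the part of $Q$ that belongs to $O_{\mu T}(x)$ is a union of cells of $\mathcal P_{k+1}$. ∎

Each application of Lemma 3.8 at least doubles $T$. Starting from Lemma 3.7, we obtain Proposition 3.6 after finitely many steps. ∎

### 3.5 The reduction

**Proof of Theorem 2.4(b).** Take $T$ and $k$ from Proposition 3.6. By Lemma 3.2 and continuity, there are generic $x_1,x_2,x_3\in(0,\frac12)$ such that the numbers $\kappa_{ab}=\frac12K(x_a,x_b)$ satisfy

$$\kappa_{12}\kappa_{23}\kappa_{31}<0.$$

Let $\kappa$ be the smallest of their three absolute values, and put $\gamma_{ab}=\frac12\big(g(x_a+x_b)+g(|x_a-x_b|)\big)$.

Let $\mathrm{mc}(G)$ denote the size of a maximum cut in a graph $G$ with $m$ edges. There is a constant $0<\delta<1$ such that computing $\mathrm{mc}(G)$ up to an additive error $\delta m$ is NP-hard [1, 15]. Put $\eta=\delta\kappa/2$.

Surround the points of $O_T(x_a)$ by short intervals with rational endpoints, symmetrically about $0$. A cell of $\mathcal P_k$ has *type $a$* if the positions of all its sites lie in these intervals. For a site $i$ in such a cell, put $s(i)=1$ if its interval belongs to a point of $x_a+T\mathbb Z$, and $s(i)=-1$ otherwise. Then $s(\bar\imath)=-s(i)$.

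If the intervals are short enough, Proposition 3.6 gives the following for all large $n$. There are three disjoint families of $\lfloor\sqrt n/3\rfloor$ cells, of types $1$, $2$ and $3$, and

$$\big|\,b_{ij}-\gamma_{ab}+\kappa_{ab}\,s(i)s(j)\,\big|\le\eta\tag{6}$$

whenever $i$ and $j$ lie in cells of the families $a\ne b$. If $T<1$, this uses the periodicity of $g(|t|)$.

*No constant permutation.* A listing that is optimal for all $A$ is optimal for $A_k$, and so it is $k$-sorted. Take one cell $C_a$ from each family, with first site $z_a$.

The three numbers $\kappa_{ab}s(z_a)s(z_b)$ have a negative product, so one of them is negative. For this pair $a,b$, exchange $z_a$ with its mirror image. By (3) and (6), this lowers $B(S_p,S_q)$ by at least $2\kappa-2\eta>0$, where $p=p_{C_a}$ and $q=p_{C_b}$. So the listing is not optimal for $R^{(pq)}$.

*Hardness.* Let $G$ have $N$ vertices and $m$ edges. Take $n=9(N+m)^2$, or a larger constant if necessary. Compute $B_n$, the partition $\mathcal P_k$ and the three families. Compute $A_k$ by applying Lemma 3.4 to $B_n$ multiplied by its common denominator.

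Assign a cell $C_u$ of the first family to every vertex $u$. Assign cells $C_e$ and $C_e'$ of the second and third family to every edge $e$. All these cells are distinct. For $e=uv$ introduce the three *links*

$$(C_u,C_e),\qquad(C_e,C_e'),\qquad(C_e',C_v).$$

Put

$$A''=\sum_{\text{links }(C,D)}R^{(p_C,p_D)},\qquad A=MA_k+A'',$$

where $M$ is a polynomially bounded integer that forces every optimal listing to be $k$-sorted. The optimal value of QAP$(A,B_n)$ then yields the minimum of $Z(\pi,A'',B_n)$ over the $k$-sorted listings. By (3), on these listings

$$Z(\pi,A'',B_n)=\Gamma+\sum_Ch_C(z_C)+\sum_{\text{links }(C,D)}b_{z_Cz_D}.$$

Here the constant $\Gamma$ and the functions $h_C$ are computable in polynomial time, and $h_C(\bar z)=h_C(z)$.

Thus $h_C$ attains its minimum at a site of either sign. By (6), the minimum of $Z(\pi,A'',B_n)$ differs by at most $3m\eta$ from

$$\Gamma+\sum_C\min h_C+m(\gamma_{12}+\gamma_{23}+\gamma_{31})+H.$$

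In this expression $H$ is the minimum of $-\sum\kappa_{ab}s_Cs_D$ over all signs $s_C=\pm1$, where the sum runs over the links and $a,b$ are the families of $C,D$.

Fix the signs of the vertex cells and consider an edge $uv$. The product of its three terms $\kappa_{ab}s_Cs_D$ is $\kappa_{12}\kappa_{23}\kappa_{31}s_{C_u}s_{C_v}$. If $s_{C_u}\ne s_{C_v}$, all three terms can be made positive. Otherwise one of them must be negative, and it is best to choose one of absolute value $\kappa$. Hence

$$H=-m\big(|\kappa_{12}|+|\kappa_{23}|+|\kappa_{31}|\big)+2\kappa\,\big(m-\mathrm{mc}(G)\big).$$

So the optimal value of the QAP determines $\mathrm{mc}(G)$ up to an error $3m\eta/(2\kappa)=\frac34\delta m$. The remaining slack allows us to replace the real constants by fixed rational approximations.

The matrix $A$ is monotone and Anti-Monge, and its entries are polynomially bounded integers. Replacing it by $A+A^{\top}$ makes it symmetric and doubles the objective function. ∎

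## 4 Perturbations of the Toeplitz Matrix

For non-circular profiles, hardness survives errors of fixed size.

**Corollary 4.1** *Let $g$ be an admissible, non-circular profile that violates* (1)*. There is an $\varepsilon_0>0$ such that the conclusions of Theorem 2.4*(b) *hold for every sequence of symmetric Toeplitz matrices with $e_n\le\varepsilon_0$ for all large $n$.*

*In particular, these conclusions hold for an open and dense set of profiles in $C[0,1]$.*

**Proof.** In Section 3.5 the numbers $k,\eta,x_a$ and the intervals depend only on $g$. The proof uses only the existence of three families of cells that satisfy (6).

If no $\varepsilon_0$ guaranteed such families, we could choose matrices without them, of increasing orders and with errors tending to zero. Filling in the missing orders by samples would give a discretization that contradicts Proposition 3.6.

For the last assertion, note that the polynomials that are neither circular nor benevolent are dense in $C[0,1]$. ∎

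The next example shows why (Q2) has to be asked about shapes.

**Example 4.2** Let $n\ge6$, $f(n-2)=-1$, $f(n-1)=1$, and $f(d)=0$ otherwise. Only four rows of $B$ are non-zero, so QAP$(A,B)$ can be solved by enumerating $O(n^4)$ cases.

Optimality for $R^{(2,n)}$ requires $S_2=\{2,n-1\}$, and then $B(S_2,S_2)=0$. The set $\{1,n-1\}$ gives the value $-2$. Hence $B$ does not have the constant permutation property. ∎

## 5 The Turbine Problem

In the Turbine Problem [13, 3] we are given masses $m_1,\dots,m_n$. We have to minimize

$$\Big|\sum_jm_{\phi(j)}\zeta^j\Big|,\qquad\zeta=e^{2\pi i/n},$$

over all permutations $\phi$. This is the QAP with the samples of $\cos2\pi t$ and a *product* matrix $A$. Theorem 2.4 does not apply, because its reduction uses more general matrices $A$. We use instead the familiar decomposition of vanishing sums of roots of unity, see Lam and Leung [12].

**Theorem 5.1** *It is strongly NP-complete to decide whether $n=6\cdot2^r$ given positive integer masses can be placed on the vertices of a regular $n$-gon with their center of gravity exactly at its center.*

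*Hence the Turbine Problem is strongly NP-hard. Unless* P = NP*, no pseudo-polynomial algorithm approximates it within any factor.*

**Proof.** Put $h=2^r$. The number $\omega=\zeta^h$ is a primitive sixth root of unity. The field $\mathbb Q(\zeta)$ has degree $2h$ over $\mathbb Q$, and hence degree $h$ over $\mathbb Q(\omega)$. So $1,\zeta,\dots,\zeta^{h-1}$ are linearly independent over $\mathbb Q(\omega)$. A placement is therefore balanced if and only if each of the $h$ inscribed regular hexagons is balanced.

A hexagon with consecutive masses $w_0,\dots,w_5$ is balanced if and only if

$$w_0-w_3=w_2-w_5=w_4-w_1.$$

Thus we must divide the masses into groups of three ordered pairs, the *diameters*, such that the three differences in each group are equal. In particular the problem is in NP.

We reduce from the following problem, which is strongly NP-complete by Hulett, Will and Woeginger [11].

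**Problem:** DISTINCT NUMERICAL MATCHING WITH TARGET SUMS

**Instance:** Pairwise distinct positive integers $a_i,b_i,c_i$ for $1\le i\le N$.

**Question:** Can they be divided into $N$ triples $(a_i,b_j,c_k)$ with $a_i+b_j=c_k$?

Let $U$ be the largest of these integers, let $h$ be the least power of two with $h\ge N$, and let $L=2N+2$. In the manner of Erdős and Turán [8], put

$$\ell_t=t+2Lt^2\qquad(1\le t\le L).$$

A non-zero difference $\ell_s-\ell_t$ determines $s-t$ by its residue modulo $2L$. It then determines $s^2-t^2$, and hence the pair $(s,t)$.

A mass of *level* $t$ and *offset* $o\in[0,2U]$ has the value $5U\ell_t+o$. We create the following $6h$ masses.

- For $1\le i\le N$, each of the *private* levels $2i-1$ and $2i$ has two masses, with offsets $0$ and $U+a_i$.
- Level $2N+1$ has $2N$ masses, with offsets $b_1,\dots,b_N$ and $U+c_1,\dots,U+c_N$.
- Level $2N+2$ has $6(h-N)$ masses with offset $0$.

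All masses are polynomially bounded in $N$ and $U$. If two differences of masses are equal, then so are the corresponding differences of the numbers $\ell_t$.

Suppose that the required triples exist. For a triple $(a_i,b_j,c_k)$, take the pairs of the levels $2i-1$ and $2i$, and the pair with offsets $b_j$ and $U+c_k$. All three have the difference $U+a_i$. The masses of the last level fill the remaining hexagons.

Conversely, consider a balanced placement. If a diameter joined a private level to a different level, all three diameters of its hexagon would join the same two levels. This is impossible, because a private level has only two masses. So every private level forms a diameter.

The hexagon that contains level $2i-1$ has three diameters with difference $\pm(U+a_i)$, each within a single level. Since the $a_i$ are distinct, at most two of them are private. Hence one lies in level $2N+1$. Its offsets differ by more than $U$, so they are $b_j$ and $U+c_k$ with $a_i+b_j=c_k$.

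The $N$ diameters obtained in this way are distinct, and therefore disjoint. They give the required triples.

Finally, an approximation algorithm must return a balanced placement whenever one exists, and the hexagon criterion tests this exactly. ∎

## 6 Conclusions

For admissible profiles, the two borderlines of [3] coincide. Either some discretization has the constant permutation property throughout, or every effective discretization is strongly NP-hard. Inequality (1) decides which case occurs. In addition, the Turbine Problem is strongly NP-hard, as conjectured in [3].

Several questions remain open here.

- Theorem 2.4 does not classify individual Toeplitz matrices. It does not cover features on the scale of single entries, such as a fixed bandwidth or a fixed period.
- We do not know whether the dichotomy holds for all continuous profiles.
- For a periodically benevolent profile that is not circular, our easy discretization adjusts the mesh to the period. We have not determined the complexity for the plain samples in this case.
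- Theorem 5.1 depends on the prime factors of $n$. It leaves open whether the Turbine Problem is strongly NP-hard when the number of blades is a prime or a power of two.
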